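\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\realization}{\mathcal{R}}
\newcommand{\Bin}{B_{\rm in}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

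\title[Arbitrary-order quadrature by model counting]{Arbitrary-order
quadrature of ReLU networks via \texorpdfstring{$\#\mathrm{SAT}$}{\#SAT}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Feischl, Gr\"a\ss le, and Zehetgruber reduce the integration of ReLU
networks with rational parameters to model counting ($\#\mathrm{SAT}$)
by means of a second-order rule. We construct rules of every order that
are evaluated by model counting. Raising the order increases the number
of formulas, but not the bound on their size. Consider networks of
bounded depth with parameters in a fixed finite set that have at most
two hidden layers, or bounded fan-in, or bounded fan-out. Given the
recent subexponential bound for $\#3$-SAT, we integrate such a network
of size $S$ deterministically with error $2^{-S}$ in time $2^{o(S)}$,
up to a factor polynomial in the input length. For arbitrary rational
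ReLU networks, we show that error $2^{-b}$ needs only one formula with
$\cO(b)$ variables plus a number polynomial in the network description.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

High accuracy is expensive for quadrature in many dimensions when the
integrand is not smooth. To reach the error $2^{-b}$, a tensor rule of
fixed order needs a number of nodes exponential in the product of $b$
and the dimension $d$, and Monte Carlo integration needs of the order of
$4^b$ samples. ReLU networks are integrands of this kind. Their integrals
arise as loss functionals in solvers for partial differential
equations~\cite{Rivera}.

A network has a finite description, which an algorithm can use in place
of point values. Gr\"undler et al.~\cite{GMP} obtain certified error
bounds in this way. Liu~\cite{Liu} and, for one hidden layer and
$d\leq2$, Baharlouei et al.~\cite{Baharlouei} integrate over the linear
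regions. Myrisiotis~\cite[Lemma~8.3]{Myrisiotis} writes the integrated
squared difference of two networks as an exponentially long sum of
rational terms. If the regions are treated with Lawrence's volume
formula~\cite{Lawrence}, the cost is polynomial in $b$, but exponential
in the number of inputs and neurons.

Feischl, Gr\"a\ss le, and Zehetgruber~\cite[Theorem~2.2]{FGZ} express the
tensor midpoint sum with mesh size $2^{-m}$ through the number of
satisfying assignments of a $3$-CNF formula, that is, of a conjunction of
clauses with at most three literals each. For $P$ parameters of $p$ bits,
their formula has $\cO(dm+P^2p(m+Pp))$ variables. The rule has order two,
so $m$ is about $b/2$. Even for a fixed parameter set, their size bound
therefore contains the product $Pb$. With the subexponential counting
algorithm of~\cite{OpenAI}, they obtain the error
$N^{-c\sqrt{\log_2\log_2N}/(1+d+Pp)}$ for all work budgets $N$ above a
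threshold that depends on the network~\cite[Corollary~2.3]{FGZ}.

In this work, we gain accuracy by raising the order on a coarse grid.
The grid and the network divide the cube into polytopes. We measure
exactly those that have few independent constraints apart from the walls
of their grid cell. This gives a rule with error $\cO(2^{-km})$ for each
$k$. Our main result, Theorem~\ref{thm:main}, evaluates this rule from
the model counts of a family of formulas whose size bound does not depend
on $k$. Choosing $k$ almost proportional to the network size $S$, and
using the same counting bound as~\cite{FGZ}, we reach the error $2^{-b}$
in time
\[
  2^{\cO(\kappa+\sqrt{\kappa b})},\qquad
  \kappa=\frac{S\log_2\log_2S}{\sqrt{\log_2S}},
\]
up to a factor polynomial in the input length
(Corollary~\ref{cor:complexity}). This holds for a fixed finite parameter
set and bounded depth, if the network has at most two hidden layers, or
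bounded fan-in, or bounded fan-out. The last two weight matrices may be
dense and do not count towards $S$.

For $b=S$, our exponent is
$\cO(S\sqrt{\log\log S}/(\log S)^{1/4})=o(S)$. The exponent in the bound
of~\cite{FGZ} is at least of order $S^2/\sqrt{\log S}$. For Monte Carlo
integration it is of order $S$, and the same holds for region enumeration
when the numbers of inputs and neurons are proportional to $S$. We know
of no earlier subexponential bound at this accuracy, even for two hidden
layers.

For general deep networks, the formulas in Theorem~\ref{thm:main} can be
exponentially large, and we do not prove a subexponential runtime. For
all rational networks, however, Theorem~\ref{thm:additive} replaces the
product of accuracy and network size in~\cite[Theorem~2.2]{FGZ} by the
sum of $\cO(b)$ and a polynomial in the network description.
Section~\ref{sec:quadrature} contains the rules and the reductions.
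Section~\ref{sec:examples} gives examples and shows that the accuracy
$2^{-\cO(S)}$ already suffices to solve $\#3$-SAT.

\section{Deterministic high-order quadrature via
\texorpdfstring{$\#\mathrm{SAT}$}{\#SAT}}\label{sec:quadrature}

We first define the rules and estimate their error, and then show how to
evaluate them. No specific counting algorithm is used before
Corollary~\ref{cor:complexity}.

Let $\sigma(t):=\max\{t,0\}$, and let $\Phi$ be a scalar-valued network
of depth $L\geq2$ with rational parameters and widths $w_\ell$. Its
realization and integral are
\[
  \realization_\Phi(x)
   =\bW_L\sigma(\cdots\sigma(\bW_1x+\bb_1)\cdots)+\bb_L,
  \qquad
  \cI(\Phi):=\int_{[0,1]^d}\realization_\Phi(x)\,dx.
\]
We write $\Bin\geq2$ for the length of a binary encoding of $\Phi$ that
lists all inputs and neurons.

Let $q_\ell$ be the least common denominator of layer $\ell$. Replace
$\bW_\ell$ by $q_\ell\bW_\ell$ and $\bb_\ell$ by
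$q_1\cdots q_\ell\bb_\ell$. This gives an integer network with
realization $q_1\cdots q_L\realization_\Phi$, and we denote the
preactivation of its hidden neuron $\nu$ by $z_\nu$. We view the integer
network as a directed multigraph. The vertices are the inputs, the hidden
neurons, and a vertex $0$ with value $x_0:=1$, which supplies the biases.
A parameter $w$ is represented by $|w|$ parallel edges carrying the sign
of $w$. A \emph{path} always starts at $0$ or at an input. Neurons that
no path reaches vanish identically and are deleted.

If $H_i$ paths end at neuron $i$ of layer $L-1$, then $|z_i|\leq H_i$ on
$[0,1]^d$. Put $n:=d+1$. Let $\Psi_i$ consist of the layers
$1,\ldots,L-2$ and one top neuron $*$ with preactivation
$z_*:=z_i-H_ix_n$, where the new input $n$ is joined to $*$ by $H_i$
negative edges. Integration over $x_n$ shows that
\[
  V(\Psi_i):=\vol\{x\in[0,1]^n:z_*(x)>0\}
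   =\frac1{H_i}\int_{[0,1]^d}\sigma(z_i(x))\,dx.
\]
With $\omega_i:=H_i(\bW_L)_i/(q_1\cdots q_{L-1})$, we obtain
\begin{align}\label{eq:volumes}
  \cI(\Phi)=\bb_L+\sum_i\omega_iV(\Psi_i).
\end{align}
We put $M_\Phi:=\sum_i|\omega_i|$.

Fix $\Psi=\Psi_i$. Let $c_{\nu a}$ be the number of paths from
$a\in\{0,\ldots,n\}$ to the neuron $\nu$, let
$\rho_\nu:=\sum_{a=0}^nc_{\nu a}\geq1$, and let $A_\nu$ be the set of
hidden neurons that are proper ancestors of $\nu$. Given bits $s_\mu$
for $\mu\in A_\nu$, replacing each activation $\sigma(z_\mu)$ by
$s_\mu z_\mu$ turns $z_\nu$ into the affine function
\begin{align}\label{eq:paths}
  z_\nu^s(x)=\sum_{\pi\text{ path to }\nu}
      \operatorname{sgn}(\pi)\,s_\pi\,x_{a(\pi)}.
\end{align}
Here $a(\pi)$ is the first vertex of $\pi$, $\operatorname{sgn}(\pi)$ is
the product of its edge signs, and $s_\pi$ is the product of the bits of
its interior vertices.

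The rules depend on a splitting level $\ell_0\in\{0,\ldots,L-2\}$, which
we suppress in the notation. Neurons in the layers $1,\ldots,\ell_0$ are
called \emph{lower}. The other neurons of $\Psi$, including $*$, form the
set $\cU$. For the lower neurons, we list all possible affine functions
in advance:
\[
  \cH:=\{(\nu,t):\nu\text{ lower},\ t\in\{0,1\}^{A_\nu}\},
  \qquad \cC:=\cH\cup\cU.
\]
For $\eta=(\nu,t)\in\cH$, put $z_\eta:=z_\nu^t$, $c_{\eta a}:=c_{\nu a}$,
and $\rho_\eta:=\rho_\nu$. Define
\begin{align}\label{eq:size}
  \Gamma:=\sum_{\eta\in\cC}\rho_\eta
     +\sum_{a=1}^n\prod_{\nu\in\cU}(2c_{\nu a}+1),
  \qquad
  D:=\max_{1\leq a\leq n}\#\{\nu\in\cU:c_{\nu a}>0\}.
\end{align}
Then $\Gamma\geq n+\#\cC$ and $D\geq1$. Let $\Gamma_\Phi$ and $D_\Phi$ be
the maxima of these numbers over all $\Psi_i$, or $1$ if there is no
$\Psi_i$.

A \emph{pattern} is a vector $s\in\{0,1\}^{\cC}$. We extend it to the
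lower neurons, layer by layer, through $s_\nu:=s_{(\nu,s|_{A_\nu})}$, and
we set $z_\eta^s:=z_\eta$ for $\eta\in\cH$. The gradient
$g_\eta^s\in\Z^n$ of $z_\eta^s$ satisfies $|g^s_{\eta a}|\leq c_{\eta a}$,
and it is independent of $s$ if $\eta\in\cH$. Consider the convex sets
\[
  \Omega_s:=\{x\in\R^n:\text{for all }\eta\in\cC,\
     z_\eta^s(x)>0\text{ if and only if }s_\eta=1\}.
\]
Induction over the layers shows that each $x$ lies in exactly one
$\Omega_s$, namely the one for which $s$ records the signs of the values
$z_\eta(x)$, and that $z_\eta=z_\eta^s$ on $\Omega_s$.

For $m\in\N_0$ and $\bj\in\{0,\ldots,2^m-1\}^n$, the \emph{piece}
$T_{\bj,s}$ is the intersection of $\Omega_s$ with the open cell
$2^{-m}(\bj+(0,1)^n)$. Let $x_{\bj}$ be the midpoint of this cell, and
write its points as $x=x_{\bj}+2^{-m-1}y$ with $y\in(-1,1)^n$. Then
\begin{align}\label{eq:local}
  2^{m+1}z_\eta^s(x)=v_\eta+g_\eta^s\cdot y,
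  \qquad v_\eta:=2^{m+1}z_\eta^s(x_{\bj})\in\Z.
\end{align}
We call $\eta$ \emph{cutting} for $(\bj,s)$ if $|v_\eta|<\|g_\eta^s\|_1$.
In this case $g_\eta^s\neq0$. Otherwise, $z_\eta^s$ is positive on the
whole open cell if $v_\eta>0$, and nonpositive on it if $v_\eta\leq0$.
We call $(\bj,s)$ \emph{admissible} if, for each noncutting $\eta$, we
have $s_\eta=1$ exactly when $v_\eta>0$. Inadmissible pairs have empty
pieces, and admissible pairs satisfy
\begin{align}\label{eq:piece}
  \vol T_{\bj,s}=2^{-(m+1)n}\vol\{y\in[-1,1]^n:
    (1-2s_\eta)(v_\eta+g_\eta^s\cdot y)\leq0
    \text{ for all cutting }\eta\}.
\end{align}

For $k\in\N$, a pair $(\bj,s)$ is \emph{$k$-regular} if the gradients of
its cutting members of $\cH$ span a space of dimension less than $k$, and
at most $D(k-1)$ members of $\cU$ are cutting. Our quadrature rule is
\begin{align}\label{eq:rule}
  V_{m,k}(\Psi):=\sum_{\substack{(\bj,s)\ k\text{-regular}\\ s_*=1}}
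     \vol T_{\bj,s},
  \qquad
  Q_{m,k}(\Phi):=\bb_L+\sum_i\omega_iV_{m,k}(\Psi_i).
\end{align}

The error estimate uses the representation of a ReLU network as a
difference of convex functions, see~\cite{ZNL}. It also borrows from
polyhedral proofs of Bernstein's theorem~\cite{HS} the idea of bounding a
number of solutions by a volume of gradients.

\begin{lemma}\label{lem:error}
For all $m,k\in\N$,
\begin{align}\label{eq:error}
  |\cI(\Phi)-Q_{m,k}(\Phi)|
  \leq M_\Phi\Bigl(\frac{4\Gamma_\Phi}{k}\Bigr)^{2k}2^{-km}.
\end{align}
If $k\geq d+2$, then $Q_{m,k}(\Phi)=\cI(\Phi)$.
\end{lemma}
\begin{proof}
Put $h:=2^{-m}$. By~\eqref{eq:volumes}, it suffices to bound, for each
$\Psi$, the total volume of the pieces that are not $k$-regular.

Such a pair $(\bj,s)$ has $k$ cutting members with linearly independent
gradients. This is clear if the condition on $\cH$ fails. Otherwise, the
gradients of the cutting members of $\cU$ form a matrix with more than
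$D(k-1)$ rows, no zero row, and at most $D$ nonzero entries per column.
Any set of columns spanning the column space contains a nonzero entry in
every row, so the rank is at least $k$. For $k>n$ this is impossible,
which proves the last assertion.

For $I\subset\cC$ and $J\subset\{1,\ldots,n\}$ with $\#I=\#J=k$, let
$E_{I,J}$ be the set of all $x\in(0,1)^n$ that lie in the interior of some
$\Omega_s$ with $\det(g^s_{\eta a})_{\eta\in I,a\in J}\neq0$ and satisfy
$|z_\eta(x)|\leq h\rho_\eta$ for all $\eta\in I$. By~\eqref{eq:local} and
the preceding paragraph, these sets cover the irregular pieces up to a
null set. Fix $I$, $J$, and the coordinates outside $J$, and let
$E\subset\R^J$ be the corresponding slice of $E_{I,J}$. We claim that
\begin{align}\label{eq:multiplicity}
  \#\{x\in E:z_\eta(x)=t_\eta\text{ for all }\eta\in I\}
  \leq\prod_{a\in J}C_a,
  \qquad C_a:=\sum_{\eta\in\cC}c_{\eta a},
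\end{align}
for every $t\in\R^I$.

To prove this, write $z_\eta=f_\eta-\widetilde f_\eta$ with convex
functions whose difference quotients in each direction $a$ lie in
$[0,c_{\eta a}]$. For $\eta\in\cH$, split the gradient into its positive
and negative parts. For neurons, argue by induction. A vertex
$a\in\{0,\ldots,n\}$ carries the pair $(x_a,0)$, a negative edge swaps the
two entries, the pairs on incoming edges are added, and the activation
maps $(f,\widetilde f)$ to $(\max\{f,\widetilde f\},\widetilde f)$. Hence
\[
  F:=\sum_{\eta\in I}\max\{f_\eta-t_\eta,\widetilde f_\eta\}
    =\sum_{\eta\in I}\widetilde f_\eta
      +\sum_{\eta\in I}\sigma(z_\eta-t_\eta)
\]
is convex on $\R^J$, and all its subgradients lie in the box
$\prod_{a\in J}[0,C_a]$.

Let $x$ be a point counted in~\eqref{eq:multiplicity}, with pattern $s$,
and let $p$ be a subgradient of $\sum_{\eta\in I}\widetilde f_\eta$ at
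$x$. For $x'$ near $x$, we have
$z_\eta(x')-t_\eta=g^s_\eta|_J\cdot(x'-x)$. Since $\sigma(u)\geq\lambda u$
for $\lambda\in[0,1]$, it follows that
\[
  F(x')\geq F(x)+\Bigl(p+\sum_{\eta\in I}\lambda_\eta\,g^s_\eta|_J\Bigr)
      \cdot(x'-x)
  \qquad\text{for all }\lambda\in[0,1]^I.
\]
By convexity, this inequality extends to all $x'\in\R^J$. Thus the
subdifferential $\partial F(x)$ contains a parallelepiped whose volume is
the modulus of a nonzero integer determinant, and hence at least one. For
$x\neq x'$, the intersection $\partial F(x)\cap\partial F(x')$ lies in the
hyperplane $\{p':p'\cdot(x'-x)=F(x')-F(x)\}$ and has volume zero.
Comparison with the volume of the box proves~\eqref{eq:multiplicity}.

On the part of $E$ with a given pattern, the map
$x\mapsto(z_\eta(x))_{\eta\in I}$ is affine with a nonzero integer
determinant, so it is injective and does not decrease volume. All images
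lie in $\prod_{\eta\in I}[-h\rho_\eta,h\rho_\eta]$, and
\eqref{eq:multiplicity} bounds their overlap. Integration over the
remaining coordinates gives
$\vol E_{I,J}\leq\prod_{\eta\in I}(2h\rho_\eta)\prod_{a\in J}C_a$.
Since $\sum_{a=1}^nC_a\leq\sum_\eta\rho_\eta\leq\Gamma$, we conclude that
\[
  \sum_{I,J}\vol E_{I,J}
  \leq\frac{(2h\Gamma)^k}{k!}\,\frac{\Gamma^k}{k!}
  \leq\Bigl(\frac{4\Gamma}{k}\Bigr)^{2k}h^k,
\]
where we used $k!\geq(k/\mathrm e)^k$ and $2\mathrm e^2<16$.
\end{proof}

The volumes in~\eqref{eq:piece} will not be computed inside a Boolean
circuit. Instead, we expand them into products of weights that can be
tabulated in advance. The starting point is the formula of
Lawrence~\cite{Lawrence}. Let a bounded polyhedron in $\R^n$ be given by
inequalities of which exactly $n$ are tight at each vertex $v$, with outer
normals $a_1,\ldots,a_n$. Let $c\in\R^n$ be such that, at each vertex,
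$c=\sum_i\gamma_ia_i$ with all $\gamma_i\neq0$. Then the volume equals
\begin{align}\label{eq:lawrence}
  \sum_v\frac{(c\cdot v)^n}
     {n!\,|\det(a_1,\ldots,a_n)|\,\gamma_1\cdots\gamma_n}.
\end{align}
Cho and Kim~\cite{ChoKim} specialize this formula to clipped cubes. We
need a version for degenerate constraints, which follows from the usual
lexicographic perturbation.

Let $F\in\Z^{n'\times n}$ have entries of modulus at most $\Lambda\geq1$,
let $\beta\in\Z^{n'}$, and fix an integer $Z\geq n!\,\Lambda^n+2$. Put
\[
  \beta(\varepsilon):=\beta+(\varepsilon,\varepsilon^2,\ldots,
     \varepsilon^{n'}),\qquad
  \Pi_\varepsilon:=\{y\in[-1,1]^n:Fy\leq\beta(\varepsilon)\}.
\]
A \emph{basis} is a pair $(I,J)$ of row and column sets such that $F_{IJ}$
is square and invertible. The empty pair is a basis with determinant one.
A basis determines numbers $\lambda_i$, $i\in I$, and $\gamma_a$,
$a\notin J$, by
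\begin{align}\label{eq:multipliers}
  \sum_{i\in I}\lambda_iF_{ia}=Z^a\quad(a\in J),\qquad
  \gamma_a:=Z^a-\sum_{i\in I}\lambda_iF_{ia}\quad(a\notin J).
\end{align}
A sign vector $u=(u_a)_{a\notin J}$ with $u_a\in\{-1,1\}$ is
\emph{feasible} if, for all sufficiently small $\varepsilon>0$, the point
$y$ with $y_a=u_a$ for $a\notin J$ and $(Fy)_I=\beta(\varepsilon)_I$ lies
in $\Pi_\varepsilon$. This is a system of polynomial inequalities in
$\varepsilon$. It is decided in polynomial time by inspecting the lowest
nonzero coefficients.

\begin{lemma}\label{lem:vertex}
All numbers $\lambda_i$ and $\gamma_a$ are nonzero, and
\begin{align}\label{eq:vertex}
  \vol\Pi_0=\sum_{(I,J)\ \mathrm{basis}}\ \sum_{u\ \mathrm{feasible}}
  \frac{\bigl(\lambda\cdot\beta_I+\sum_{a\notin J}\gamma_au_a\bigr)^n}
   {n!\,|\det F_{IJ}|\prod_{i\in I}\lambda_i\prod_{a\notin J}\gamma_au_a}.
\end{align}
\end{lemma}
\begin{proof}
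The numbers $\lambda_i,\gamma_a$ are the coordinates of
$c:=(Z,\ldots,Z^n)$ with respect to the rows $F_i$, $i\in I$, and the unit
vectors $e_a$, $a\notin J$. By Cramer's rule, each coordinate is a nonzero
multiple of the value at $Z$ of a nonzero integer polynomial with
coefficients of modulus at most $n!\,\Lambda^n$. Cauchy's root bound shows
that this value is not zero.

Suppose that the constraints tight at a point of $\Pi_\varepsilon$ have
linearly dependent normals. The tight cube constraints alone are
independent, so the dependence involves a row of $F$. The same linear
combination of the right-hand sides vanishes, and it is a nonconstant
polynomial in $\varepsilon$. Fixing one dependence for each such set of
constraints, we see that this happens for only finitely many
$\varepsilon$. Thus, for small $\varepsilon>0$, exactly $n$ constraints
are tight at each vertex of $\Pi_\varepsilon$, and the vertices correspond
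bijectively to the triples $(I,J,u)$ in~\eqref{eq:vertex}. At such a
vertex $v$, the outer normals are $F_i$ and $u_ae_a$, the coefficients of
$c$ are $\lambda_i$ and $\gamma_au_a$, and
$c\cdot v=\lambda\cdot\beta(\varepsilon)_I+\sum_{a\notin J}\gamma_au_a$.
Apply~\eqref{eq:lawrence} and let $\varepsilon\downarrow0$. The sets
$\Pi_\varepsilon$ decrease to $\Pi_0$, so their volumes converge.
\end{proof}

We will repeatedly use two elementary bounds. For $N,r\in\N$ and
$R_1,\ldots,R_r\in\N_0$ with $\sum_iR_i\leq N$,
\begin{align}\label{eq:binomial}
  \sum_{i=0}^r\binom Ni\leq\binom{N+r}r,\qquad
  \prod_{i=1}^r(2R_i+1)\leq\prod_{i=1}^r(R_i+1)^2\leq\binom{N+r}r^2.
\end{align}
The first follows from Vandermonde's identity. The second holds because
$\binom{N+r}r$ counts the vectors in $\N_0^r$ with sum at most $N$.

The next lemma separates the columns of a constraint matrix with few rows.

\begin{lemma}\label{lem:separation}
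Let $1\leq n,n',r\leq N$, and let $A\in\Z^{n'\times r}$ and
$\beta\in\Z^{n'}$ have entries of at most $B$ bits. Let
$\cG_1,\ldots,\cG_n\subset\Z^r$ be nonempty sets with
\[
  \sum_{a=1}^n\#\cG_a\leq N,\qquad
  \sum_{i=1}^rR_i\leq N,\quad\text{where }
  R_i:=\sum_{a=1}^n\max_{g\in\cG_a}|g_i|.
\]
Put $\Theta:=\binom{N+r}r$. In $\Theta^{\cO(1)}\poly(B)$ bit operations,
one can compute numbers $\mu_t\in\Q$ and functions
$\varphi_{t,a}:\cG_a\to\Q$, for $\Theta^{\cO(1)}$ indices $t$, such that
\begin{align}\label{eq:separation}
  \vol\{y\in[-1,1]^n:AGy\leq\beta\}
   =\sum_t\mu_t\prod_{a=1}^n\varphi_{t,a}(G_a)
\end{align}
for every matrix $G$ with columns $G_a\in\cG_a$. The values of the
$\varphi_{t,a}$ have $\poly(N,B)$ bits.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:vertex} to $F=AG$, using $\Lambda:=2^BN$ and
$Z:=n!\,\Lambda^n+2$ for all $G$. Since $F$ has rank at most $r$, every
basis satisfies $\#I=\#J\leq r$. Enumerate these pairs $(I,J)$ together
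with all choices of columns $\widehat G_a\in\cG_a$, $a\in J$, for which
$A_I\widehat G_J$ is invertible. The pair $(J,\widehat G_J)$ is a subset of
the disjoint union of the $\cG_a$ with at most $r$ elements. Hence
\eqref{eq:binomial} leaves at most $\Theta^2$ choices.

Fix one choice, and consider the matrices with $G_J=\widehat G_J$. For
these, $\det F_{IJ}$ and $\lambda$ are fixed, and $\gamma_a$ depends only
on $G_a$ by~\eqref{eq:multipliers}. Moreover, if $y_a=u_a$ for
$a\notin J$, then
\[
  Fy=A(\widehat G_Jy_J+\zeta),\qquad
  \zeta:=\sum_{a\notin J}u_aG_a\in\prod_{i=1}^r\{-R_i,\ldots,R_i\}.
\]
The feasibility of $u$ therefore depends only on $\zeta$. We compute the
set $Y$ of all $\zeta$ in this box that pass the feasibility test. There
are at most $\Theta^2$ candidates.

Let $\exp_n(x):=\sum_{j=0}^nx^j/j!$. With indeterminates $\tau$ and
$\xi=(\xi_1,\ldots,\xi_r)$, and multi-index notation, put
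\begin{align}\label{eq:generating}
  \chi_G(\tau,\xi):=\exp_n(\tau\lambda\cdot\beta_I)\prod_{a\notin J}
   \frac{\xi^{G_a}\exp_n(\tau\gamma_a)-\xi^{-G_a}\exp_n(-\tau\gamma_a)}
        {\gamma_a}.
\end{align}
Truncating the exponential series does not affect the coefficient of
$\tau^n$. Expanding the product thus shows that the coefficient of
$\tau^n\xi^\zeta$ in $\chi_G$ is
\[
  \sum_{u:\ \sum_{a\notin J}u_aG_a=\zeta}
  \frac{\bigl(\lambda\cdot\beta_I+\sum_{a\notin J}\gamma_au_a\bigr)^n}
       {n!\prod_{a\notin J}\gamma_au_a}.
\]
The inner sum in~\eqref{eq:vertex} is the sum of these coefficients over
$\zeta\in Y$, divided by $|\det F_{IJ}|\prod_i\lambda_i$. It is therefore
the value at $\chi_G$ of a linear functional that does not depend on the
columns outside $J$.

The Laurent polynomial $\chi_G$ has degree at most $n^2+n$ in $\tau$, and
its exponents of $\xi_i$ lie in $[-R_i,R_i]$. It is determined by its
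values on the tensor grid
\[
  \tau\in\{0,\ldots,n^2+n\},\qquad\xi_i\in\{1,\ldots,2R_i+1\},
\]
which has $\Theta^{\cO(1)}$ points because $N<\Theta$. Solving the
interpolation system expresses the functional as a rational linear
combination of these point values. At each grid point,
\eqref{eq:generating} is a constant times a product of functions of the
single columns $G_a$, $a\notin J$, whose values have $\poly(N,B)$ bits.
For $a\in J$, we take the indicator function of $G_a=\widehat G_a$ as the
factor. Summing over all grid points and all choices of
$(I,J,\widehat G_J)$ gives~\eqref{eq:separation}. All computations are
rational arithmetic and linear algebra on data of length
$\Theta^{\cO(1)}\poly(B)$.
\end{proof}

The weights in~\eqref{eq:separation} are too long to spend one variable
on each of their bits, as in the reduction of~\cite{CFMV}. We remove them
with the standard tools of Chinese remaindering and discrete logarithms.
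The algorithm of Gaspers~\cite{Gaspers} accepts weights directly, but the
next lemma allows us to use any model counter.

All circuits below have gates of fan-in at most two. We use the familiar
fact that nonnegative integers with $t$ binary digits in total can be
added with $\cO(t)$ gates. Indeed, process the digit positions in
increasing order, applying full adders while three bits remain in the
position, and then at most one half adder. Each full adder lowers the
number of bits by one, and the sum has at most $t$ positions.

\begin{lemma}\label{lem:weights}
Fix $C\in\N$, and let $N\geq2$. Consider a Boolean circuit with at most
$N$ inputs and gates, an output that signals acceptance, and at most $N$
further outputs $o_i$. Let $\varphi_i\in\Z$ have at most $N^C$ bits. In
$\poly(N)$ bit operations, one can construct $3$-CNF formulas with
$\cO(N)$ variables each, and with at most four times as many clauses as
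variables, whose model counts determine
\[
  W:=\sum_{x\ \mathrm{accepted}}\ \prod_{i:\,o_i(x)=1}\varphi_i
\]
in $\poly(N)$ further bit operations. The constants depend only on $C$.
\end{lemma}
\begin{proof}
Since $|W|\leq2^{N+N^{C+1}}$, it suffices to find $W$ modulo each of the
first $N+N^{C+1}+2$ primes. Each such prime $p$ is at most $N^{\cO(1)}$.
By exhaustive search, find a primitive root $g$ modulo $p$ and exponents
$0\leq e_i<p$ with $\varphi_i\equiv g^{e_i}$ whenever $p\nmid\varphi_i$.
Put $e_i:=0$ for the other indices. Let $K_t$ count the accepted inputs
with $\sum_ie_io_i(x)=t$ and with $o_i(x)=0$ whenever $p\mid\varphi_i$.
Then
\[
  W\equiv\sum_{t=0}^{Np}K_tg^t\pmod p.
\]

The sum $\sum_ie_io_i$ can be computed with $\cO(N)$ gates. To see this,
write the $e_i$ in base $2^{\lceil(\log_2N)/2\rceil}$, which takes
$\cO(1)$ digits. For each position and each digit value, count the indices
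$i$ with $o_i=1$ that have this value in this position. Each $o_i$ enters
one counter per position, so all counters together need $\cO(N)$ gates.
The desired sum is a fixed linear combination of these $\cO(\sqrt N)$
counters with coefficients of $\cO(\log N)$ bits. It takes another
$\cO(\sqrt N\log^2N)=\cO(N)$ gates.

Thus $K_t$ is the number of accepted inputs of a circuit of size
$\cO(N)$. Write this circuit with AND and NOT gates, and apply the Tseytin
encoding~\cite{Tseitin} as in~\cite{FGZ}. Each gate receives one variable
and at most three clauses that force its value, and a unit clause demands
acceptance. All inputs are declared as variables. Every accepted input
extends to exactly one satisfying assignment, and there are no others.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Phi$ be a scalar-valued ReLU network of depth $L\geq2$ with rational
parameters. Let $\ell_0\in\{0,\ldots,L-2\}$ and $m,k\in\N$. With
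$\Gamma_\Phi$ and $D_\Phi$ from~\eqref{eq:size}, put
\[
  \Theta:=\binom{\Gamma_\Phi+2D_\Phi k}{2D_\Phi k}.
\]
A uniform deterministic algorithm constructs at most
$w_{L-1}\Theta^{\cO(1)}$ formulas in $3$-CNF whose model counts determine
$Q_{m,k}(\Phi)$ exactly. Each formula has $\cO(m\Gamma_\Phi)$ variables,
independently of $k$, and at most four times as many clauses as variables.

The construction and the recovery of $Q_{m,k}(\Phi)$ from the counts take
$\Theta^{\cO(1)}\poly(\Bin,m)$ bit operations. All constants are absolute.
The value $Q_{m,k}(\Phi)$ satisfies the error bound~\eqref{eq:error} of
order $k$.
\end{theorem}
\begin{proof}
By~\eqref{eq:rule}, it suffices to compute $V_{m,k}(\Psi)$ for one
$\Psi=\Psi_i$. We sort the regular pieces into few types. For each type,
Lemma~\ref{lem:separation} turns the sum of the volumes into weighted
counts for a small circuit.

\emph{Listing the types.}
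For a pair $(\bj,s)$, let $X\subset\cH$ and $U\subset\cU$ be the sets of
cutting members. The \emph{type} of the pair consists of $X$, $U$, and the
values $(v_\eta,s_\eta)$ for $\eta\in X\cup U$. The gradients
$g_\eta:=g_\eta^s$, $\eta\in\cH$, do not depend on $s$, so the type
determines whether the pair is $k$-regular. We construct a list of
$\Theta^{\cO(1)}$ distinct $k$-regular candidate types that contains the
type of every $k$-regular piece of positive volume.

First choose $X_0\subset\cH$ with $\#X_0<k$ and linearly independent
gradients, and integers $v_\eta$ with $|v_\eta|<\|g_\eta\|_1\leq\rho_\eta$
for $\eta\in X_0$. By~\eqref{eq:binomial}, there are at most $\Theta^3$
choices. If $\eta\in\cH$ satisfies
\begin{align}\label{eq:span}
  g_\eta=\sum_{\eta'\in X_0}\alpha_{\eta\eta'}g_{\eta'}
\end{align}
for some coefficients $\alpha_{\eta\eta'}$, then
$z_\eta-\sum_{\eta'}\alpha_{\eta\eta'}z_{\eta'}$ is a known constant.
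Hence the chosen values determine $v_\eta$. Let $X$ consist of all such
$\eta$ with $|v_\eta|<\|g_\eta\|_1$, and discard the choice if one of
these values is not an integer. For a $k$-regular pair, this recovers its
set $X$ and the values on it when $X_0$ is a maximal independent subset
of $X$.

The set $X$ can be large, but few sign vectors on it are relevant. The
hyperplanes $v_\eta+g_\eta\cdot y=0$, $\eta\in X$, form an arrangement of
rank less than $k$. It has at most $\sum_{i<k}\binom{\#X}i\leq\Theta$ open
regions. If the piece has positive volume, then $s|_X$ is the sign vector
of one of them. We list these sign vectors by inserting the hyperplanes
one at a time and testing both sides of each current region by linear
programming.

Finally, choose $U\subset\cU$ with $\#U\leq D(k-1)$, the subset of $U$ on
which $s_\nu=1$, and integers $|v_\nu|<\rho_\nu$ for $\nu\in U$. This
gives at most $\Theta^4$ choices. Remove duplicate types by sorting, and
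keep one set $X_0$ with each type.

\emph{Separating the volume.}
Fix a listed type. For an admissible pair $(\bj,s)$ of this type, let
$G(s)$ be the matrix with the rows $g_\eta^s$, $\eta\in X_0\cup U$. The
number $r$ of rows is at most $\min\{\Gamma,2Dk\}$. Let
$\cG_a\subset\Z^{X_0\cup U}$ consist of the vectors whose entries are
$g_{\eta a}$ for $\eta\in X_0$ and lie in $[-c_{\nu a},c_{\nu a}]$ for
$\nu\in U$. Then the column $G_a(s)$ belongs to $\cG_a$, and
\eqref{eq:size} gives
\[
  \sum_{a=1}^n\#\cG_a\leq\Gamma,\qquad
  \sum_{\eta\in X_0\cup U}\sum_{a=1}^nc_{\eta a}\leq\Gamma.
\]
Insert~\eqref{eq:span} into~\eqref{eq:piece} and clear denominators. The
constraints take the form $AG(s)y\leq\beta$, where $A$ and $\beta$ depend
only on the type. They have at most $\Gamma$ rows and, by Cramer's rule,
entries of $\poly(\Gamma)$ bits. Lemma~\ref{lem:separation} with
$N=\Gamma$ yields
\begin{align}\label{eq:piece_product}
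  \vol T_{\bj,s}=2^{-(m+1)n}\sum_t\mu_t\prod_{a=1}^n\varphi_{t,a}(G_a(s))
\end{align}
for all admissible pairs of this type, including those of volume zero.
There are $\Theta^{\cO(1)}$ terms, and the values of $\varphi_{t,a}$ have
$\poly(\Gamma)$ bits. If $r=0$, the piece is a whole cell, and
\eqref{eq:piece_product} holds with one constant term.

\emph{Constructing the circuit.}
The inputs are the $mn$ bits of $\bj$ and the $\#\cC$ bits of $s$. The bit
$s_\nu$ of a lower neuron is selected by a multiplexer with
$\cO(2^{\#A_\nu})$ gates, which takes $\cO(\#\cH)$ gates in total. At most
$\Gamma$ paths end in a neuron, and each bit $s_\pi$ is obtained from that
of a shorter path with at most one AND gate. For $\eta\in\cH$, the path
bits in~\eqref{eq:paths} are constants.

By~\eqref{eq:paths}, the integer $v_\eta$ is a signed sum of $\rho_\eta$
numbers of the form $s_\pi(2j_a+1)$ or $s_\pi2^{m+1}$, and $g^s_{\eta a}$
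is a signed sum of $c_{\eta a}$ bits $s_\pi$. Add the positive and the
negative terms separately, subtract, and omit the entries with
$c_{\eta a}=0$. This computes $v_\eta$, $g_\eta^s$, and $\|g_\eta^s\|_1$
with $\cO(m\rho_\eta)$ gates. The same bound covers the test whether
$\eta$ is cutting, the admissibility test for $\eta$, and the comparison
with the data of the type. Summing over $\eta\in\cC$, we obtain a circuit
of size $\cO(m\Gamma)$ that accepts exactly the admissible pairs of the
given type with $s_*=1$.

For every $a$ and $g\in\cG_a$, add an output $o_{a,g}$ that equals one
exactly when $G_a(s)=g$. For this purpose, decode each entry $g^s_{\nu a}$
with $\nu\in U$ and $c_{\nu a}>0$ into $2c_{\nu a}+1$ indicator bits,
using $\cO(c_{\nu a})$ gates. Then combine the entries one at a time with
AND gates. The number of indicators at least triples in each step, so
column $a$ needs $\cO(\#\cG_a)$ gates. The size of the circuit remains
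$\cO(m\Gamma)$.

\emph{Recovering the quadrature value.}
By~\eqref{eq:piece_product}, the type contributes
\[
  2^{-(m+1)n}\sum_t\mu_t\sum_{(\bj,s)\ \mathrm{accepted}}\
     \prod_{(a,g):\,o_{a,g}=1}\varphi_{t,a}(g)
\]
to $V_{m,k}(\Psi)$. A listed type that does not occur contributes zero.
For each $a$, exactly one output $o_{a,g}$ equals one. Multiplying
$\varphi_{t,a}$ by the product of the denominators of its values therefore
changes the inner sum by a known factor. The resulting weights are
integers of $\poly(\Gamma)$ bits. Lemma~\ref{lem:weights}, with
$\Gamma\leq N=\cO(m\Gamma)$ and an absolute constant $C$, reduces the
inner sum to $\poly(m\Gamma)$ model counts of formulas of the stated size.

It remains to make the number of formulas independent of $m$. If
$m\leq\Gamma$, then $\poly(m\Gamma)\leq\Theta^{\cO(1)}$ and nothing is
needed. The same holds if $m$ is smaller than the total bit length
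$B'=\poly(\Gamma)$ of the integer weights. If $m\geq B'$, we use the direct
encoding of weights instead. For each $a$, add an unsigned input $t_a$
with as many bits as the longest weight $|\varphi_{t,a}(g)|$, and require
$t_a<|\varphi_{t,a}(G_a(s))|$. Selecting the weights and comparing takes
$\cO(\Gamma B')=\cO(m\Gamma)$ gates. Each accepted pair now has
$\prod_a|\varphi_{t,a}(G_a(s))|$ extensions. The inner sum is thus the
difference of two model counts, one for each parity of the number of
negative factors.

Summing over $t$, over the types, and over $i$ gives $Q_{m,k}(\Phi)$
without rounding. All steps other than the model counts take
$\Theta^{\cO(1)}\poly(\Bin,m)$ bit operations.
\end{proof}

\begin{remark}[Formulas of linear size]
Let $D_\Phi$ be bounded and $1/\Gamma_\Phi\leq\delta\leq1$. For
$k=\lceil\delta\Gamma_\Phi\rceil$ and
$m=\lceil1/\delta\rceil+2\lceil\log_2(4/\delta)\rceil$, the error is at
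most $M_\Phi2^{-\Gamma_\Phi}$. The theorem then uses
$w_{L-1}2^{\cO(\delta\log(2/\delta)\Gamma_\Phi)}$ formulas with
$\cO(\Gamma_\Phi/\delta)$ variables. This exchange of size for number
resembles the sparsification lemma~\cite{IPZ}. Any subexponential
algorithm for $\#3$-SAT therefore reaches this error in time
$\poly(\Bin)2^{o(\Gamma_\Phi)}$.
\end{remark}

We now insert a specific counting algorithm. By
\cite[Theorem~1.1]{OpenAI}, in the form used in~\cite{FGZ}, the satisfying
assignments of a $3$-CNF formula with $K\geq20$ declared variables and at
most $4K$ clauses can be counted deterministically in
\begin{align}\label{eq:counting}
  K^{\cO(1)}2^{\cO(K/\sqrt{\log K})}
\end{align}
bit operations. See also~\cite{Anthropic} and~\cite[Theorem~27]{Gaspers}.
As in~\cite{FGZ}, let $P_\ell:=\#\operatorname{supp}(\bW_\ell)+w_\ell$.
Define
\[
  S_\Phi:=4+d+\sum_{\ell=1}^{L-2}P_\ell,\qquad
  \kappa_\Phi:=\frac{S_\Phi\log_2\log_2S_\Phi}{\sqrt{\log_2S_\Phi}}.
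\]

\begin{corollary}\label{cor:complexity}
Assume the counting bound~\eqref{eq:counting}. Fix a finite set
$\theta\subset\Q$ and integers $L\geq2$ and $\Delta\geq1$. Consider the
scalar-valued ReLU networks $\Phi$ of depth $L$ with parameters in
$\theta$ that satisfy at least one of the following conditions.
\begin{enumerate}
\item[(i)] Each row of $\bW_1,\ldots,\bW_{L-2}$ has at most $\Delta$
nonzero entries.
\item[(ii)] Each column of $\bW_1,\ldots,\bW_{L-2}$ has at most $\Delta$
nonzero entries.
\item[(iii)] Each row and each column of $\bW_2,\ldots,\bW_{L-2}$ has at
most $\Delta$ nonzero entries. This holds for every network with at most
two hidden layers.
\end{enumerate}
There are a constant $C=C(\theta,L,\Delta)$ and a deterministic algorithm
which, given such a network and $b\in\N$, approximates $\cI(\Phi)$ with
error at most $2^{-b}$ in at most
\begin{align}\label{eq:runtime}
  \Bin^{\,C}\,2^{C(\kappa_\Phi+\sqrt{\kappa_\Phi b})}
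\end{align}
bit operations. In particular, every work budget
$N\geq(\Bin2^{\kappa_\Phi})^{4C}$ permits the error
\begin{align}\label{eq:rate}
  N^{-\log_2N/(32C^2\kappa_\Phi)}.
\end{align}
\end{corollary}
\begin{proof}
Write $S:=S_\Phi$ and $\kappa:=\kappa_\Phi$. All constants may depend on
$\theta,L,\Delta$. The parameters of the integer network are $\cO(1)$. We
first show that, for a suitable $\ell_0$ and an integer constant
$C_1\geq1$,
\begin{align}\label{eq:linear}
  \Gamma_\Phi\leq C_1S,\qquad D_\Phi\leq C_1,\qquad
  M_\Phi\leq C_1w_{L-1}S.
\end{align}

In the cases (i) and (iii), take $\ell_0=L-2$. Then $\cU=\{*\}$ and $D=1$.
The row condition gives $\#A_\nu=\cO(1)$ for all lower neurons. Moreover,
$\cO(S)$ paths end in lower neurons. In case (i), this holds because
$\rho_\nu=\cO(1)$ for each of them. In case (iii), such a path has
$\cO(S)$ possible first edges, and each first edge has $\cO(1)$
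continuations by the column condition. It follows that
$\sum_{\eta\in\cH}\rho_\eta=\cO(S)$ and $\rho_*=2H_i=\cO(S)$. The second
sum in~\eqref{eq:size} is at most $n+2\rho_*$.

In case (ii), take $\ell_0=0$, so that $\cH=\emptyset$. Every vertex of
$\Psi_i$ other than $0$ and the input $n$ has $\cO(1)$ outgoing edges, and
the vertex $0$ has $\cO(S)$. Since the depth is bounded, $\cO(1)$ paths
start at each input $a\leq d$, and $\cO(S)$ paths start at $0$. Hence
$D=\cO(1)$, $H_i=\cO(S)$, and $\sum_{\nu\in\cU}\rho_\nu=\cO(S)$. The
product in~\eqref{eq:size} is $\cO(1)$ for $a\leq d$ and equals $2H_i+1$
for $a=n$. In all three cases $|\omega_i|=\cO(H_i)$, and
\eqref{eq:linear} follows.

Put $\lambda:=\log_2\log_2S\geq1$. Choose an integer $b'$ within an
additive distance two above $b+\log_2(1+M_\Phi)+\kappa$, and an integer
$k$ with
\[
  k_0\leq k\leq3k_0,\qquad
  k_0:=\frac{\sqrt{\kappa b'}}\lambda\geq\frac S{\sqrt{\log_2S}}\geq1.
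\]
Rational approximations of the logarithms and roots suffice for these
choices.

Suppose that $k\leq S$, and set
$m:=\lceil b'/k\rceil+2\lceil\log_2(4C_1S/k)\rceil$. By
Lemma~\ref{lem:error}, the error of $Q_{m,k}(\Phi)$ is at most
$M_\Phi2^{-b'}\leq2^{-b}$. Since $\log_2(S/k)\leq\lambda/2$ and
$b'\geq\kappa$, we have
\[
  m=\cO\bigl(\lambda\sqrt{b'/\kappa}\bigr),\qquad
  \log_2\Theta\leq2C_1k\log_2\frac{\mathrm e(S+2k)}{2k}
   =\cO(k\lambda)=\cO\bigl(\sqrt{\kappa b'}\bigr).
\]
Each formula of Theorem~\ref{thm:main} has $\cO(mS)$ variables. By
\eqref{eq:counting}, the logarithm of the cost of one count is
\[
  \cO\Bigl(\frac{mS}{\sqrt{\log_2S}}\Bigr)
   =\cO\Bigl(\frac{m\kappa}\lambda\Bigr)=\cO\bigl(\sqrt{\kappa b'}\bigr).
\]
The total cost is thus $\poly(\Bin)2^{\cO(\sqrt{\kappa b'})}$.

If $k>S$, compute $Q_{1,d+2}(\Phi)=\cI(\Phi)$ instead. Here
$\Theta=2^{\cO(S)}$, and the formulas have $\cO(S)$ variables. Since
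$S<3\sqrt{\kappa b'}$, the same cost bound holds. In both cases,
$\log_2(1+M_\Phi)=\cO(\log\Bin)$ gives
$\sqrt{\kappa b'}\leq\sqrt{\kappa b}+\cO(\kappa+\log\Bin)$, which
proves~\eqref{eq:runtime}.

For a budget $N$ as in the statement, the number
$b_0:=(\log_2N)^2/(16C^2\kappa)$ satisfies $b_0\geq\kappa\geq2$. Choose an
integer $b\in[b_0/2,b_0]$. Then~\eqref{eq:runtime} is at most
$N^{1/4}N^{1/4}$, and $2^{-b}$ is at most~\eqref{eq:rate}.
\end{proof}

Without assumptions on the architecture, we can still make the cost of
accuracy additive and keep a single formula. The proof combines an
expansion of the integral into rational terms, of the kind used
in~\cite[Lemma~8.3]{Myrisiotis}, with digit extraction by modular
exponentiation~\cite{BBP}. It improves the size of the reduction for large
$b$. We do not claim that it is faster than summing the terms directly.

\begin{theorem}\label{thm:additive}
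Given any scalar-valued ReLU network $\Phi$ with rational parameters and
$b\in\N$, one can construct in $\poly(\Bin,b)$ bit operations a $3$-CNF
formula $\alpha$ and positive integers $K,E\leq\poly(\Bin)$ such that
\[
  \bigl|\cI(\Phi)-\bigl(2^{-b-K}\,\#\mathrm{SAT}(\alpha)
     -2^{K+E-1}\bigr)\bigr|\leq2^{-b}.
\]
The formula has $\cO(b)+\poly(\Bin)$ variables and clauses, with absolute
constants.
\end{theorem}
\begin{proof}
We may assume $L\geq2$, since $t=\sigma(t)-\sigma(-t)$. Take $\ell_0=0$
and $m=0$. Then $V(\Psi_i)$ is the sum of the volumes~\eqref{eq:piece} over
the admissible patterns with $s_*=1$. The numbers $H_i$, $v_\eta$, and
$g^s_{\eta a}$ are computed in polynomial time by matrix products, without
listing paths. Insert Lemma~\ref{lem:vertex} into~\eqref{eq:volumes}, and
encode the tuples $(i,s,I,J,u)$ injectively by words of length
$K=\cO(d+\sum_\ell w_\ell)$. This gives
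\[
  \cI(\Phi)=\sum_{\iota\in\{0,1\}^K}r_\iota,
\]
where $r_\iota\in\Q$ is computable from $\Phi$ and $\iota$ in
$\poly(\Bin)$ bit operations. One word is reserved for $\bb_L$, and words
that describe no term have $r_\iota=0$. The runtime bound provides an
integer $E=\poly(\Bin)$ with $|r_\iota|<2^{E-1}$ for all $\iota$. Put
\[
  \widetilde r_\iota:=2^{-E}r_\iota+\tfrac12\in(0,1),\qquad t:=b+K+E.
\]

Consider the circuit with inputs $\iota\in\{0,1\}^K$ and $y\in\{0,1\}^t$
that rejects $y=0$. Otherwise it finds the position $j$ of the first one
in $y$, and accepts if the $j$-th binary digit of $\widetilde r_\iota$
after the point equals one. Exactly $2^{t-j}$ words $y$ lead to the
position $j$. The Tseytin encoding $\alpha$ of the circuit therefore
satisfies
\[
  \#\mathrm{SAT}(\alpha)=\sum_\iota\lfloor2^t\widetilde r_\iota\rfloor.
\]
This differs by at most $2^K$ from
$2^t\sum_\iota\widetilde r_\iota=2^{b+K}(\cI(\Phi)+2^{K+E-1})$, which is
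the error bound.

To compute $j$ in binary, pad $y$ with zeros to a length that is a power
of two, treat both halves recursively, and merge the answers. A merge for
a block of length $2^i$ takes $\cO(i)$ gates, so the total is $\cO(t)$. If
$\widetilde r_\iota=A/A'$ with $A,A'\in\N$, the $j$-th digit equals one
exactly when $2(2^{j-1}A\bmod A')\geq A'$. Computing $A$ and $A'$ and
testing this by repeated squaring takes $\poly(\Bin)\log_2t$ gates. Since
$X\log_2t\leq X^2+(\log_2t)^2$ for every real $X$, the whole circuit has
size $\cO(t)+\poly(\Bin)$.
\end{proof}

\section{Examples}\label{sec:examples}

The bounds above are asymptotic, and we report no implementation. We
illustrate them with two families of networks.

The benchmarks of~\cite[Section~3]{FGZ} are the corner bump
$\sigma(1/2-\sum_ax_a)$ and the centered bump
$\sigma(1/4-\sum_a|x_a-1/2|)$. Take $\ell_0=L-2$, so that $\cU=\{*\}$. For
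the corner bump, $\cH$ is empty. For the centered bump, the members of
$\cH$ vanish on the hyperplanes $x_a=1/2$, which do not meet the open
cells of mesh size $1/2$. Every pair is therefore $2$-regular for $m=1$,
and $Q_{1,2}$ integrates both bumps exactly in every dimension.

The second family shows that the setting of
Corollary~\ref{cor:complexity} contains model counting itself. Reductions
from satisfiability to network quadrature are due to~\cite{FGZhard}. We
include a short version with the depth, size, and accuracy needed here.

\begin{proposition}\label{prop:converse}
From a $3$-CNF formula $\alpha$ with $d$ variables and $M$ clauses, one
can construct in polynomial time a network $\Phi$ with two hidden layers,
parameters in $\{-15,\ldots,15\}$, and $S_\Phi=\cO(d+M)$, such that any
approximation of $\cI(\Phi)$ with error at most $2^{-4d-1}$ determines
$\#\mathrm{SAT}(\alpha)$ in polynomial time.
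\end{proposition}
\begin{proof}
Represent the literals by $x_a$ and $1-x_a$, and let $f_j(x)$ be the sum
of the literals in clause $j$. The hat function
$\psi(t):=\sigma(10t-1)-2\sigma(10t-5)+\sigma(10t-9)$ is nonnegative,
symmetric about $1/2$, and at least one on $[1/5,4/5]$. Define
\[
  \realization_\Phi(x):=\sigma\Bigl(1-\sum_{a=1}^d\psi(x_a)
     -\sum_{j=1}^M\sigma(4-5f_j(x))\Bigr).
\]
On $[0,1]^d$, this function vanishes outside the $2^d$ corner cubes of
side length $1/5$. On the cube at a given truth assignment, $f_j\geq4/5$
if clause $j$ is satisfied, and $f_j\leq3/5$ otherwise. Thus the function
vanishes on the cubes of nonsatisfying assignments. Each other cube
contributes
\[
  \int_{[0,1/5]^d}\sigma\Bigl(1-\sum_{a=1}^d\sigma(10x_a-1)\Bigr)\,dx
  =10^{-d}\sum_{i=0}^d\binom di\frac1{(i+1)!}\geq10^{-d}.
\]
Since $2^{-4d-1}<10^{-d}/2$, dividing the approximation by this number and
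rounding gives $\#\mathrm{SAT}(\alpha)$.
\end{proof}

Consequently, for $b$ proportional to $S_\Phi$, an exponent
$o(S_\Phi/\sqrt{\log S_\Phi})$ in Corollary~\ref{cor:complexity} would
improve the counting bound~\eqref{eq:counting} itself.

\begin{thebibliography}{99}

\bibitem{Baharlouei}
S.~Baharlouei, I.~Brevis, R.~Menezes, D.~Pardo, and K.~G. van~der Zee.
\emph{Exact integration of ReLU-type neural networks for solving PDEs}.
2026. arXiv:2611.34085.

\bibitem{BBP}
D.~Bailey, P.~Borwein, and S.~Plouffe. On the rapid computation of various
polylogarithmic constants. \emph{Math. Comp.} 66 (1997), 903--913.

\bibitem{CFMV}
S.~Chakraborty, D.~Fried, K.~S. Meel, and M.~Y. Vardi. From weighted to
unweighted model counting. In: \emph{Proceedings of IJCAI}, 2015.

\bibitem{ChoKim}
Y.~Cho and S.~Kim. \emph{Volume of hypercubes clipped by hyperplanes and
combinatorial identities}. 2015. arXiv:1512.07768.

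\bibitem{Anthropic}
Claude (Anthropic). \emph{A $2^{o(n)}$ time algorithm for 3-SAT}.
Preprint, 26 October 2026.

\bibitem{FGZhard}
M.~Feischl, B.~Gr\"a\ss le, and F.~Zehetgruber. \emph{Computational math
with neural networks is hard}. arXiv:2505.17751.

\bibitem{FGZ}
M.~Feischl, B.~Gr\"a\ss le, and F.~Zehetgruber. \emph{Fast quadrature of
neural networks via \#SAT}. 2026. arXiv:2611.40815.

\bibitem{Gaspers}
S.~Gaspers. \emph{A refutation of \#ETH via Ring CSPs, and its algorithmic
consequences}. 2026. arXiv:2612.34699.

\bibitem{GMP}
J.~Gr\"undler, M.~Maibaum, and P.~Petersen. \emph{Certified and accurate
computation of function space norms of deep neural networks}. 2026.
arXiv:2603.06431.

\bibitem{HS}
B.~Huber and B.~Sturmfels. A polyhedral method for solving sparse
polynomial systems. \emph{Math. Comp.} 64 (1995), 1541--1555.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly
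exponential complexity? \emph{J. Comput. System Sci.} 63 (2001), 512--530.

\bibitem{Lawrence}
J.~Lawrence. Polytope volume computation. \emph{Math. Comp.} 57 (1991),
259--271.

\bibitem{Liu}
Y.~Liu. \emph{Neural networks are integrable}. arXiv:2310.14394.

\bibitem{Myrisiotis}
D.~Myrisiotis. \emph{The complexity of ReLU network synthesis from a
parameter multiset}. 2026. arXiv:2611.04074.

\bibitem{OpenAI}
OpenAI. \emph{The Exponential Time Hypothesis is false}. OpenAI Math
Release preprint, 25 October 2026.

\bibitem{Rivera}
J.~A. Rivera, J.~M. Taylor, \'A.~J. Omella, and D.~Pardo. On quadrature
rules for solving partial differential equations using neural networks.
\emph{Comput. Methods Appl. Mech. Engrg.} 393 (2022), 114710.

\bibitem{Tseitin}
G.~S. Tseitin. On the complexity of derivation in propositional calculus.
In: \emph{Automation of Reasoning 2}, Springer, 1983, 466--483.

\bibitem{ZNL}
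L.~Zhang, G.~Naitzat, and L.-H. Lim. \emph{Tropical geometry of deep
neural networks}. 2018. arXiv:1805.07091.

\end{thebibliography}
\end{document}
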